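\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ctwo}{\mathsf{C}^2}
\newcommand{\Cg}{\mathsf{C}^{2+g}}
\newcommand{\GP}{\mathsf{GP}^2}
\newcommand{\GPg}{\mathsf{GP}^{2+g}}
\newcommand{\Ptwo}{\mathsf{P}^2}
\newcommand{\PT}{\mathsf{PTIME}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\Rel}{\mathsf{Rel}}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
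\newcommand{\tp}{\mathsf{tp}}
\newcommand{\eff}{\mathsf{eff}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\dual}[1]{\widetilde{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Mat}{\mathit{Mat}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Off}{\mathit{Off}}
\newcommand{\Car}{\mathit{Car}}
\newcommand{\Grp}{\mathit{Grp}}

\title{Polynomial-time interpolation over finite structures\\ for two logics with arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If two sentences have no common finite model, then forgetting the predicates that they do not share leaves two disjoint $\NP$ classes of finite structures. We prove that these classes can be separated in polynomial time when both sentences belong to two-variable logic with counting, or both belong to guarded two-variable logic with local Presburger quantifiers. In either case global linear cardinality constraints are allowed. The separating algorithm is computable from the sentences, and the degree of its running time depends on them. Consequently, every relation that is implicitly defined over finite structures in one of these logics can be computed in polynomial time. The separators cannot always be defined in fixpoint logic with counting. Finally, if Learning With Errors is hard for polynomial moduli, then the theorem fails when one sentence is taken from each logic.
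\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is \emph{interpolation over finite structures}. Suppose that $\varphi\land\psi$ has no finite model, and let $\sigma$ be the vocabulary shared by $\varphi$ and $\psi$. A finite $\sigma$-structure may expand to a model of $\varphi$ or to a model of $\psi$, but not to both. How hard is it to tell the two cases apart? For first-order sentences that have no common model at all, Craig's theorem supplies a first-order $\sigma$-sentence that does so. When only finite models are excluded, Craig's theorem fails~\cite{gurevich}. Indeed, by Fagin's theorem~\cite{fagin} every disjoint pair of $\NP$ sets arises in this way, so even a polynomial-time separator is too much to expect. The same difficulty affects implicit definitions~\cite{kolaitis}, and database queries that are determined by views~\cite{nsv}. The answer is fixed by the visible data, but there may be no efficient way to obtain it.

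It is natural to ask whether the difficulty disappears for logics whose finite models are well understood. The interesting cases are logics without the finite model property, and the standard example is $\Ctwo$, two-variable logic with counting~\cite{ph05}. Benedikt, Lu and Tan~\cite{blt} study two ways of adding arithmetic to this setting. The logic $\Cg$ extends $\Ctwo$ with linear constraints on the sizes of definable sets. The logic $\GP$ has only guarded quantification, but allows linear constraints on the numbers of neighbors of an element. Its extension by global constraints, which we call $\GPg$, was recently proved decidable by Benedikt, Lu, Perry and Tan~\cite{blpt}.

For $\Cg$ the interpolation question has a complete answer when the shared predicates are unary. The $\sigma$-reducts of the finite models of $\varphi$ are then described by a \emph{spectrum}, the set of possible vectors of cardinalities of 1-types, and this set is effectively semilinear~\cite{kt,bkt,blt}. With one shared binary predicate the reducts can already form an $\NP$-complete class, such as the 3-colorable graphs. The separation problems also become substantial. One of them is bipartite matching, and another is the solvability of linear equations modulo $2$ (Examples~\ref{ex:hall} and~\ref{ex:parity}).

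Our main result, Theorem~\ref{thm:main}, is that all of these separation problems are tractable. \emph{If $\varphi$ and $\psi$ both belong to $\Cg$, or both belong to $\GPg$, and have no common finite model, then their $\sigma$-reducts can be separated in polynomial time.} One algorithm handles every pair. It combines linear programming, linear equations over $\Z$, and a consistency check on sets of at most $k$ Boolean choices. It consults only $\varphi$, and $\psi$ is used only to compute $k$. The proof shows that if the algorithm accepts a reduct of a model of $\psi$, then the fractional and integer solutions that it finds can be turned into a finite model of $\varphi\land\psi$, in general on a different universe.

In Section~\ref{sec:def} we deduce that, in either logic, implicit definitions over finite structures can be evaluated in polynomial time. We also show that for $\GP$ the separator can be chosen independently of $\psi$. Section~\ref{sec:neg} gives two limits of the main theorem. First, polynomial time cannot be replaced by definability in fixpoint logic with counting. Second, there are a $\Ctwo$ sentence and a $\GP$ sentence for which a polynomial-time separator would solve Learning With Errors (LWE) with a polynomial modulus. Table~\ref{tab:results} gives an overview.

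\section{Preliminaries}\label{sec:prelims}

\myparagraph{Structures and types}
Vocabularies are finite and consist of unary and binary predicates. Structures are finite and non-empty. The \emph{1-type} of an element $v$ lists the truth values of the atoms $U(v)$ and $R(v,v)$. The \emph{2-type} of a pair $(v,u)$ of distinct elements lists those of the atoms $R(v,u)$ and $R(u,v)$. Its \emph{dual} is the 2-type of $(u,v)$. The \emph{null} 2-type makes all of these atoms false.

\myparagraph{Linear algebra}
Vectors are ordered componentwise, and $\supp(x)$ is the set of coordinates at which $x$ is non-zero. We use Farkas' lemma, and the facts that linear programming and the solvability of linear equations over $\Z$ are in $\PT$~\cite{schrijver}. We also use K\H{o}nig's theorem that an $m$-regular bipartite multigraph decomposes into $m$ perfect matchings, and the following standard result.

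\begin{lemma}[see~\cite{pottier}]\label{lem:hilbert}
Let $A$ be an integer matrix and $c$ an integer vector. Over $\N$, the minimal solutions of $Ax=c$ and the minimal non-zero solutions of $Ax=0$ form finite computable sets. Every solution of $Ax=0$ is a sum of minimal non-zero ones. Every solution of $Ax=c$ is the sum of a minimal one and a solution of $Ax=0$.
\end{lemma}

\section{The logics and their interpolation problem}\label{sec:logics}

Formulas of $\Ptwo$ use the variables $x$ and $y$. They are built from atoms, including equalities, by Boolean connectives and \emph{Presburger quantifiers}
\[
  \sum_{i}\kappa_i\cdot\#_y[\phi_i(x,y)]\ \ge\ \delta\qquad(\kappa_i,\delta\in\Z),
\]
and by the same rule with $x$ and $y$ exchanged. Here $\#_y[\phi_i]$ is the number of values of $y$ that satisfy $\phi_i$. Other comparisons and the ordinary quantifiers are abbreviations. The displayed quantifier is
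\begin{itemize}
\item a \emph{counting} quantifier if it has the form $\#_y[\phi]\ge\delta$;
\item \emph{local} if every $\phi_i$ has a conjunct of the form $R(x,y)$ or $R(y,x)$;
\item \emph{global} if $x$ is not free in any $\phi_i$.
\end{itemize}
The logic $\Ctwo$ has only counting quantifiers, and $\Cg$ has counting and global quantifiers. The logic $\GP$ has local quantifiers and the rule $\exists x\,\phi(x)$. The logic $\GPg$ has local and global quantifiers. It is called $\mathsf{GandLP}^2$ in~\cite{blpt}, where it is interpreted over structures without loops.

\begin{definition}[Projection, exclusive pair, interpolant]
The \emph{projection} $\Proj_\sigma(\varphi)$ is the class of $\sigma$-structures that expand to a model of $\varphi$. A pair of sentences $(\varphi,\psi)$ is \emph{$\sigma$-exclusive} if $\sigma$ contains every predicate that occurs in both, and $\varphi\land\psi$ has no finite model. An \emph{interpolant} for such a pair is a class of $\sigma$-structures, closed under isomorphism, that contains $\Proj_\sigma(\varphi)$ and is disjoint from $\Proj_\sigma(\psi)$.
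\end{definition}

This is the usual notion of an interpolant for the implication $\varphi\to\neg\psi$, except that it need not be given by a formula. Its complexity is measured in the size of the structure, with the sentences fixed. The sentences in the next two examples belong to both $\Cg$ and $\GPg$. We say that a unary predicate $X$ is \emph{constant along} $E$ if $E(x,y)$ implies $X(x)\leftrightarrow X(y)$.

\begin{example}\label{ex:hall}
Let $\sigma=\{U,E\}$. Let $\varphi$ say that $M\subseteq E$ is an injective function with domain $U$. Let $\psi$ say that $X\subseteq U$, that $Y$ contains all $E$-successors of elements of $X$, and that $|Y|<|X|$. By Hall's theorem the two projections are complementary. The only interpolant is the class of structures with a matching that saturates $U$.
\end{example}

\begin{example}\label{ex:parity}
Let $\sigma=\{U,E,F\}$. Let $\varphi$ say that $X\supseteq U$ is constant along $F$, and that $M\subseteq E$ is a perfect matching of $X$. Let $\psi$ say that $Y$ is constant along $E$, and that $M'\subseteq F$ is a perfect matching of all of $Y$ except for exactly one element, which lies in $U$. In a common model $|X\cap Y|$ would be even because of $M$, and odd because of $M'$. So the pair is $\sigma$-exclusive. Both sentences are in $\Ctwo$.
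\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\hline
Both sentences in & Finite satisfiability & Interpolants in $\PT$\\
\hline
$\Cg$ & $\mathsf{NEXP}$-complete~\cite{ph05,rudolph,blt} & \textbf{Yes, Thm~\ref{thm:main}}\\
$\GP$ & $\mathsf{EXP}$-complete~\cite{blt} & \textbf{Yes, independent of $\psi$, Thm~\ref{thm:uniform}}\\
$\GPg$ & Decidable~\cite{blpt} & \textbf{Yes, Thm~\ref{thm:main}}\\
$\Ptwo$ & Undecidable~\cite{bopt} & \textbf{No, if LWE is hard, Thm~\ref{thm:lwe}}\\
\hline
\end{tabular}
\caption{Prior results on satisfiability, and our results on interpolation in bold.}
\label{tab:results}
\end{table}

\section{$\Cg$ and $\GPg$ have polynomial-time interpolants}\label{sec:main}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
Let $(\varphi,\psi)$ be a $\sigma$-exclusive pair with both sentences in $\Cg$ or both in $\GPg$. Then the pair has an interpolant in $\PT$, and a polynomial-time algorithm for it can be computed from $\varphi$, $\psi$ and $\sigma$.
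\end{theorem}

\myparagraph{A common normal form}
We treat the two logics together by replacing sentences with coloring problems on complete graphs.

\begin{definition}[Scheme and coloring]
A \emph{scheme} $\Phi$ over $\sigma$ consists of the following data.
\begin{itemize}
\item Finite disjoint sets $\Pi$ of \emph{vertex colors} and $T$ of \emph{edge colors}, a map $\src\colon T\to\Pi$, and an involution $t\mapsto\dual t$ of $T$ without fixed points. We put $\tgt(t):=\src(\dual t)$.
\item A 1-type $\tp(\pi)$ over $\sigma$ for each $\pi\in\Pi$, and a 2-type $\tp(t)$ over $\sigma$ for each $t\in T$, with $\tp(\dual t)$ dual to $\tp(t)$.
\item Integer vectors $w(t)$ and $d(\pi)$ of one dimension, and integer vectors $g(\pi)$ and $e$ of another. We call $w(t)$ the \emph{weight} of $t$.
\end{itemize}
A \emph{$\Phi$-coloring} of a finite non-empty set $V$ assigns colors $\col(v)\in\Pi$ and, for $v\ne u$, colors $\col(v,u)\in T$. It must be \emph{coherent}, meaning that $\src(\col(v,u))=\col(v)$ and $\col(u,v)=\dual{\col(v,u)}$. It must also satisfy the \emph{local} and \emph{global equations}
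\[
 \sum_{u\ne v}w(\col(v,u))=d(\col(v))\quad\text{for all }v\in V,
 \qquad\qquad
 \sum_{v\in V}g(\col(v))=e .
\]
Through $\tp$, a coloring induces a $\sigma$-structure on $V$. Structures obtained in this way are \emph{$\Phi$-colorable}.
\end{definition}

An edge color $t$ is \emph{silent} if $w(t)=w(\dual t)=0$. We write $T^+$ for the set of non-silent edge colors. A scheme is \emph{positive} if all weights are non-negative. It is \emph{guarded} if for all $\pi,\pi'\in\Pi$ there is a silent edge color with source $\pi$, target $\pi'$ and the null 2-type.

\begin{lemma}\label{lem:nf}
Given $\sigma$ and a sentence $\varphi$ of $\Cg$ (respectively $\GPg$), one can compute finitely many positive (respectively guarded) schemes such that $\Proj_\sigma(\varphi)$ consists of the structures colorable by at least one of them.
\end{lemma}

The proof is a renaming argument and is given in the appendix.

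The \emph{product} $\Phi\times\Psi$ of two schemes is defined as follows. Its vertex colors are the pairs of vertex colors with equal types. Its edge colors are the pairs of edge colors that have equal types, equal types of sources and equal types of targets. Sources and duals are taken componentwise, and vectors are concatenated. A $(\Phi\times\Psi)$-coloring is then a pair of colorings that induce the same structure. Products preserve both positivity and guardedness.

\myparagraph{The algorithm}
Fix a scheme $\Phi$ and a $\sigma$-structure $\cA$ whose universe $V$ has $n$ elements. A \emph{label} for $v\in V$ is a pair $\lambda=(\pi,f)$ such that $\tp(\pi)$ is the 1-type of $v$, the vector $f\in\N^T$ is supported on colors with source $\pi$, and
\[
 \sum_t f(t)=n-1,\qquad \sum_t f(t)\,w(t)=d(\pi).
\]
For each label $\lambda=(\pi,f)$ for $v$ we introduce a \emph{vertex variable} $X_{v,\lambda}$. We also introduce an \emph{edge variable} $X_{v,\lambda,u,t}$ for each $u\ne v$ and each $t$ such that $\src(t)=\pi$, $\tp(t)$ is the 2-type of $(v,u)$, and $\tp(\tgt(t))$ is the 1-type of $u$. All of these variables are said to be \emph{at} $v$. Reading missing variables as $0$, and writing $\lambda=(\pi,f)$ throughout, consider the equations
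\begin{align}
 \textstyle\sum_\lambda X_{v,\lambda}&=1 &&\text{for all }v,\tag{E1}\\
 \textstyle\sum_t X_{v,\lambda,u,t}&=X_{v,\lambda} &&\text{for all }v,\lambda\text{ and }u\ne v,\tag{E2}\\
 \textstyle\sum_u X_{v,\lambda,u,t}&=f(t)\,X_{v,\lambda} &&\text{for all }v,\lambda,t,\tag{E3}\\
 \textstyle\sum_\lambda X_{v,\lambda,u,t}&=\textstyle\sum_\lambda X_{u,\lambda,v,\dual t} &&\text{for all }t\text{ and }v\ne u,\tag{E4}\\
 \textstyle\sum_{v,\lambda}g(\pi)\,X_{v,\lambda}&=e.\tag{E5}
\end{align}
The system has size polynomial in $n$, and every $\Phi$-coloring that induces $\cA$ gives a $0/1$ solution.

For sets of variables $P$ and $W$, call $(P,W)$ \emph{solvable} if the system has a non-negative rational solution $\mu$ and an integer solution $\nu$, both equal to $1$ on $P$, with $\supp(\nu)\subseteq\supp(\mu)\subseteq W$. The entries of $\nu$ may be negative. This way of coupling two relaxations is taken from~\cite{bgwz}.

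\begin{definition}[$k$-family]
A \emph{$k$-family} for $\cA$ is a non-empty family $\cF$ of sets of at most $k$ variables, closed under subsets, such that $(P,\Av(P))$ is solvable for every $P\in\cF$ with $|P|<k$. Here
\[
 \Av(P):=\{X\mid P\cup\{X\}\in\cF\}
\]
is the set of variables \emph{available} for $P$. Let $\Rel_k(\Phi)$ be the class of structures that have a $k$-family.
\end{definition}

\begin{lemma}\label{lem:ptime}
For fixed $\Phi$ and $k$, the class $\Rel_k(\Phi)$ is closed under isomorphism, contains all $\Phi$-colorable structures, and is in $\PT$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, take all subsets of size at most $k$ of the support of a $0/1$ solution.

Solvability of $(P,W)$ is tested as follows. By linear programming, find the set $W'$ of variables that are positive in some non-negative solution that is $1$ on $P$ and supported in $W$. If there are such solutions, then an average of them has support exactly $W'$. It remains to look for an integer solution that is $1$ on $P$ and $0$ outside $W'$.

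Now start with all sets of at most $k$ variables. While some remaining $P$ with $|P|<k$ violates the condition, delete it and its supersets. Solvability is monotone in $W$, so no member of a $k$-family is ever deleted. Hence a $k$-family exists exactly when the final family is non-empty.
\end{proof}

The main work is the following partial converse.

\begin{proposition}\label{prop:key}
Let $\Phi$ and $\Psi$ be both positive or both guarded. One can compute a number $k_0$ such that, for all $k\ge k_0$, if some structure in $\Rel_k(\Phi)$ is $\Psi$-colorable, then some finite set has a $(\Phi\times\Psi)$-coloring.
\end{proposition}

\myparagraph{Stars and bundles}
We first give the two solutions $\mu$ and $\nu$ a combinatorial form.

\begin{definition}[Star and bundle]
A \emph{star} at $v$ consists of one vertex variable $X_{v,\lambda}$, with $\lambda=(\pi,f)$, and one edge variable $X_{v,\lambda,u,t}$ for each $u\ne v$, such that each color $t$ is chosen $f(t)$ times. We identify a star with its $0/1$ vector. An \emph{$m$-bundle}, for $m\ge1$, consists of $m$ stars at each vertex, not necessarily distinct, whose total sum satisfies (E4), and satisfies (E5) with right side $me$.
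\end{definition}

\begin{lemma}\label{lem:konig}
A non-negative integer vector on the variables at $v$ that satisfies (E2) and (E3) is a sum of stars.
\end{lemma}

\begin{proof}
Treat each label $\lambda=(\pi,f)$ separately, and let $m$ be the value of $X_{v,\lambda}$. The values of the variables $X_{v,\lambda,u,t}$ describe a bipartite multigraph in which each $u$ has degree $m$ and each $t$ has degree $mf(t)$. Split $t$ into $f(t)$ vertices of degree $m$. The result decomposes into $m$ perfect matchings, and each of these gives a star.
\end{proof}

Given a $k$-family $\cF$ and $P\in\cF$, a bundle is a bundle \emph{for $P$} if it uses only variables in $\Av(P)$, and each variable of $P$ belongs to all of its stars at the vertex concerned.

\begin{lemma}\label{lem:bundle}
If $P\in\cF$ and $|P|<k$, then for some $m$ there are both an $m$-bundle and an $(m+1)$-bundle for $P$.
\end{lemma}

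\begin{proof}
Let $\mu$ and $\nu$ witness that $(P,\Av(P))$ is solvable. As $\supp(\nu)\subseteq\supp(\mu)$, there is $m\ge1$ such that $m\mu$ is integral and $m\mu+\nu\ge0$. Decompose these two vectors by Lemma~\ref{lem:konig}. By (E1) we obtain $m$ and $m+1$ stars at each vertex. A variable of $P$ has value $m$ and $m+1$ respectively, so it lies in all stars at its vertex.
\end{proof}

\myparagraph{Building a coloring around a core}
We next give a sufficient condition for a scheme $\Theta$ to have a coloring. In this part $\Pi,T,w,d,g,e$ refer to $\Theta$. The definitions adapt the cores and extended behaviors of~\cite{blt}, and the decomposition of behaviors into bases and periods in~\cite{blpt}.

\begin{definition}[Frame, behavior, period, effect]
A \emph{frame} consists of a finite, possibly empty, set $S$, a coherent assignment $\col$ of colors to its elements and pairs, and a set $D\subseteq\Pi\cup T^+$. Informally, $S$ is a core and $D$ lists the colors that may be used outside it.

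A \emph{behavior} is a triple $(\pi,\rho,h)$. Here $\pi\in D$ is a vertex color, $\rho$ assigns to each $c\in S$ an edge color with source $\pi$ and target $\col(c)$, and $h\in\N^{T^+}$ is supported on colors in $D$ with source $\pi$. We require
\[
 \sum_{c\in S}w(\rho(c))+\sum_t h(t)\,w(t)=d(\pi).
\]
A \emph{period} is a pair $(\pi,h)$, with $\pi$ and $h$ of the same kind, such that $\sum_t h(t)\,w(t)=0$.

The \emph{effect} of a behavior or period, and the \emph{target} $\tau$ of the frame, are the integer vectors with three blocks
\begin{align*}
 \eff(\pi,\rho,h)&:=\Big(\big(w(\dual{\rho(c)})\big)_{c\in S},\ \ g(\pi),\ \ \big(h(t)-h(\dual t)\big)_{t\in T^+}\Big),\\
 \eff(\pi,h)&:=\Big(0,\ \ 0,\ \ \big(h(t)-h(\dual t)\big)_{t\in T^+}\Big),\\
 \tau&:=\Big(\big(d(\col(c))-\textstyle\sum_{c'\in S\setminus\{c\}}w(\col(c,c'))\big)_{c\in S},\ \ e-\sum_{c\in S}g(\col(c)),\ \ 0\Big).
\end{align*}
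\end{definition}

A period can be added to a behavior with the same $\pi$, and the effects then add. The \emph{generators} of a frame are the behaviors in which $h$ is minimal given $\pi$ and $\rho$, together with the minimal non-zero periods. By Lemma~\ref{lem:hilbert} they form a finite computable set. Every period is a sum of generators, and every behavior is a minimal behavior plus a sum of minimal periods. Let $\cM$ be the monoid generated by the effects of the generators.

A generator is \emph{repeatable} if it belongs to a finite multiset of generators with total effect $0$. Let $\cL\subseteq\cM$ be the monoid generated by the effects of the repeatable generators. It is a group, because every member of a multiset with total effect $0$ is repeatable.

\begin{lemma}\label{lem:farkas}
From a frame one can compute an integer linear form $\ell$ that is $0$ on the effects of repeatable generators and at least $1$ on the effects of the other generators. In particular $\ell\ge0$ on $\cM$, and $\cL=\{z\in\cM\mid\ell(z)=0\}$.
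\end{lemma}

\begin{proof}
If a generator $b$ is not repeatable, then $-\eff(b)$ is outside the rational cone spanned by the effects of the generators. By Farkas' lemma there is an integer form that is non-negative on this cone and positive at $\eff(b)$. Let $\ell$ be the sum of these forms. Being non-negative on all generators, it vanishes on each member of a multiset with total effect $0$. All steps can be carried out by linear programming.
\end{proof}

A behavior $(\pi,\rho,h)$ \emph{uses} the color $\pi$ and the colors in $\supp(h)$. A period $(\pi,h)$ uses only the colors in $\supp(h)$.

\begin{definition}[Stable frame]
A frame is \emph{stable} if
\begin{itemize}
\item[(S1)] every color in $D$ is used by a repeatable generator, and
\item[(S2)] for all vertex colors $\pi,\pi'\in D$, possibly equal, some silent edge color has source $\pi$ and target $\pi'$.
\end{itemize}
\end{definition}

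Consider multigraphs, with loops allowed, in which each edge consists of two half-edges with dual colors. A \emph{$t$-edge from $u$ to $v$} has a half-edge of color $t$ at $u$ and one of color $\dual t$ at $v$. Such a multigraph \emph{realizes} a multiset of behaviors if it has one vertex for each member $(\pi,\rho,h)$, and this vertex has $h(t)$ half-edges of each color $t$. If the third block of the total effect is $0$, then a realization exists: pair the half-edges of color $t$ with those of color $\dual t$ arbitrarily.

\begin{lemma}\label{lem:lift}
If a finite multiset $Z$ of behaviors has total effect $0$, then some positive multiple of $Z$ is realized by a graph without loops or parallel edges.
\end{lemma}

\begin{proof}
Take any realization of $Z$, orient its edges, and number them $1,\dots,p$. The new graph has vertices $(u,i)$ for $i\in\Z_{2p+1}$. If edge $j$ is a $t$-edge from $u$ to $v$, put a $t$-edge from $(u,i)$ to $(v,i+j)$ for every $i$. Then $(u,i)$ has the same half-edges as $u$. There are no loops or parallel edges, since the residues $\pm1,\dots,\pm p$ are non-zero and distinct.
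\end{proof}

\begin{lemma}\label{lem:realize}
Suppose that a frame is stable, that $\tau\in\cM$, and that $S\neq\emptyset$ or $D$ contains a vertex color. Then some finite set has a $\Theta$-coloring.
\end{lemma}

\begin{proof}
There is a multiset $Z_0$ of generators with total effect $0$ that contains every repeatable generator. By (S1) it contains a behavior of each vertex color in $D$. Add each of its periods to a behavior with the same vertex color. This gives a multiset $Z$ of behaviors with total effect $0$ that uses every color in $D$. Doing the same to the union of $Z_0$ with a multiset of generators of total effect $\tau$ gives a multiset $Y$ of behaviors with total effect $\tau$.

Let $H$ be the graph given by Lemma~\ref{lem:lift} for $Z$. It has a $t$-edge for every edge color $t\in D$. Let $G$ be any realization of $Y$. For each edge of $G$, say a $t$-edge from $u$ to $v$, take a fresh copy of $H$ and a $t$-edge from $u'$ to $v'$ in that copy. Replace these two edges by $t$-edges from $u$ to $v'$ and from $u'$ to $v$. Every vertex keeps its half-edges. No original edge of $G$ remains, and $u'\ne v'$, so the resulting graph has no loops or parallel edges. The behaviors of its vertices still have total effect $\tau$.

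Now adjoin $S$. Give a vertex $v$ with behavior $(\pi,\rho,h)$ the color $\pi$, and give $(v,c)$ the color $\rho(c)$ for $c\in S$. Pairs joined by an edge take the color of that edge. All remaining pairs outside $S$ receive silent colors, which exist by (S2). The local equations hold outside $S$ by the definition of a behavior. They hold in $S$ by the first block of $\tau$, and the global equation holds by the second block. The last hypothesis ensures that the set is non-empty.
\end{proof}

\myparagraph{Finding a stable frame}
We now prove Proposition~\ref{prop:key}. Let $\Theta:=\Phi\times\Psi$. Fix a structure $\cA$ with universe $V$, a $k$-family $\cF$ for $\cA$ and $\Phi$, and a $\Psi$-coloring $\beta$ that induces $\cA$. Each variable has a \emph{joint color} in $\Theta$. That of $X_{v,(\pi,f)}$ is $(\pi,\beta(v))$, and that of $X_{v,\lambda,u,t}$ is $(t,\beta(v,u))$. From now on, colors and frames are those of $\Theta$. The joint colors in any star satisfy the local equation of $\Theta$. This holds in the coordinates of $\Phi$ by the definition of a label, and in those of $\Psi$ because $\beta$ is a coloring.

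Given a bundle, let $N(v,u,t)$ be the number of its stars at $v$ whose edge variable for $u$ has joint color $t$. By (E4) and the coherence of $\beta$,
\begin{equation}\label{eq:sym}
 N(v,u,t)=N(u,v,\dual t).
\end{equation}

We grow a set $P\in\cF$, starting from $\emptyset$. To \emph{pin} an available variable is to add it to $P$. Since $\cF$ is closed under subsets, $\Av(P)$ can only shrink as $P$ grows. We will bound the total number of pins by a number $K$ that is computable from $\Theta$, and we set $k_0:=K+2$. Each bound below is either explicit, or is proved by showing that exceeding it by one contradicts the existence of a bundle. So all sets considered have at most $K+1<k$ elements, and Lemma~\ref{lem:bundle} always applies.

\begin{definition}[Fitting a frame]
The set $P$ \emph{fits} a frame $(S,\col,D)$ with $S\subseteq V$ if
\begin{itemize}
\item[(F1)] for each element of $S$, and each ordered pair of distinct elements of $S$, it contains a corresponding variable whose joint color is the one given by $\col$;
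\item[(F2)] every available vertex variable at a vertex outside $S$ has joint color in $D$, and every available edge variable for two vertices outside $S$ has a joint color that is silent or in $D$.
\end{itemize}
\end{definition}

Fitting a frame is preserved by pinning. The empty set fits the frame with $S=\emptyset$ and $D=\Pi\cup T^+$.

Fix a frame with $S\subseteq V$. A star at $v\notin S$ is \emph{proper} if its joint vertex color is in $D$, its joint color for each $c\in S$ has target $\col(c)$, and its other joint edge colors are silent or in $D$. These are conditions on individual variables, so a star made of variables taken from proper stars is proper. A proper star $s$ defines a behavior $(\pi,\rho,h)$, in which $h$ counts its non-silent joint colors towards $V\setminus S$. We write $\eff(s)$ for the effect of this behavior and $\ell(s)$ for $\ell(\eff(s))$. Each variable makes a fixed contribution to the effect, so both are linear functions of the $0/1$ vector $s$.

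\begin{lemma}\label{lem:balance}
If $P$ fits a frame, then in every $m$-bundle for $P$ the stars at vertices outside $S$ are proper, and their effects add up to $m\tau$.
\end{lemma}

\begin{proof}
By (F1), all stars at $c\in S$ have joint vertex color $\col(c)$. Together with \eqref{eq:sym} and (F2), this shows that the stars outside $S$ are proper.

Each of the $m$ stars at $c$ satisfies the local equation and agrees with $\col$ on $S$. So the weights that these stars give to pairs $(c,v)$ with $v\notin S$ add up to $m$ times the entry of $\tau$ for $c$. By \eqref{eq:sym}, this sum is the entry for $c$ of the total effect. Next, the sum of $g$ over the joint vertex colors of all stars is $me$, by (E5) and the global equation for $\beta$. Subtracting the stars at $S$ gives the claim for the second block. For the third block, sum \eqref{eq:sym} over all $v,u\notin S$.
\end{proof}

Let $C\ge1$ be an upper bound on $\sum_t h(t)$ over the generators of the frame. Up to isomorphism there are finitely many frames with a given value of $|S|$. Hence $C$ and $\ell(\tau)$ are bounded by a computable function of $\Theta$ and $|S|$. Below, \emph{bounded} means bounded by such a function.

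\begin{lemma}\label{lem:shrink}
If $P$ fits a frame $(S,\col,D)$ that is not stable, then after a bounded number of pins it fits a frame $(S',\col',D')$ with $D'\subsetneq D$ and $|S'|$ bounded.
\end{lemma}

\begin{proof}
An \emph{occurrence} of a color $\delta\in D$ is a variable with joint color $\delta$ that is either a vertex variable at a vertex outside $S$, or an edge variable for two vertices outside $S$. We first arrange that, for some $\delta\in D$, all available occurrences are pinned and their number is bounded.

\textbf{Suppose that (S1) fails for $\delta$.} When the behavior of a proper star $s$ is written as a sum of generators, at most $\ell(s)$ summands are not repeatable. Only these can use $\delta$, so $s$ contains at most $C\ell(s)$ occurrences of $\delta$. If $p$ occurrences are pinned, then each lies in $m$ stars of an $m$-bundle for $P$, and Lemma~\ref{lem:balance} gives $mp\le Cm\,\ell(\tau)$. Pin available occurrences of $\delta$ one at a time until none is left unpinned. The process ends with $p\le C\ell(\tau)$.

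\textbf{Suppose that (S2) fails for $\pi,\pi'$.} Then $\Theta$ is not guarded, so it is positive. Let $\Delta$ be the largest $1$-norm of the vectors $d(\cdot)$, and let $B:=2\Delta+1$. By positivity and the local equation, a star has at most $\Delta$ edge variables whose joint color has non-zero weight.

We claim that there are no disjoint sets $U,U'$ of $B$ vertices each, with pinned occurrences of $\pi$ at all vertices of $U$ and of $\pi'$ at all vertices of $U'$. Suppose otherwise, and take an $m$-bundle for $P$. For $(v,u)\in U\times U'$, equation \eqref{eq:sym} lets us match the $m$ stars at $v$ with the $m$ stars at $u$ so that matched stars give the pair dual colors. These colors go between $\pi$ and $\pi'$, so they are not silent, and in each match at least one has non-zero weight. Counting non-zero weights in the $2Bm$ stars at $U\cup U'$ gives $mB^2\le2Bm\Delta$, which contradicts the choice of $B$.

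Pin occurrences of $\pi$ until at least $2B$ are pinned or no available one is left unpinned. Then do the same for $\pi'$. Distinct pinned vertex variables are at distinct vertices, so by the claim the two processes cannot both reach $2B$. Let $\delta$ be a color whose process does not.

\textbf{In both cases}, let $S'$ consist of $S$ and the vertices at which occurrences of $\delta$ are pinned, and let $D':=D\setminus\{\delta\}$. Then (F2) holds for $S'$ and $D'$. For each element and each ordered pair of $S'$ in turn, take a bundle for the current $P$ and pin the corresponding variable of one of its stars. Let $\col'$ record the joint colors of these variables. A bundle for the resulting $P$ shows, by \eqref{eq:sym}, that $\col'$ is coherent. So (F1) holds as well.
\end{proof}

\myparagraph{Reaching the target}
Lemma~\ref{lem:balance} shows that two consecutive multiples of $\tau$ lie in $\cM$. This alone does not put $\tau$ in $\cM$. We will pin further variables until the effect at each vertex is determined modulo $\cL$. We cannot pin a whole star, since it has $n$ variables. The next lemma shows that a single variable is enough to certify that $\ell(s)>0$.

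Call a variable at $v\notin S$ \emph{heavy} if every proper star containing it has $\ell(s)\ge1$.

\begin{lemma}\label{lem:heavy}
Every proper star $s$ with $\ell(s)\ge1$ contains a heavy variable.
\end{lemma}

\begin{proof}
Otherwise each variable $X$ of $s$ lies in a proper star $s_X$ with $\ell(s_X)=0$. The vector $\sum_{X\in s}s_X-s$ is non-negative and satisfies (E2) and (E3). By Lemma~\ref{lem:konig} it is a sum of stars. These stars are proper, so $\ell$ is non-negative on them. By linearity, $0=\sum_{X\in s}\ell(s_X)\ge\ell(s)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:target}
If $P$ fits a frame, and $k$ leaves room for a bounded number of further pins, then $\tau\in\cM$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} While some vertex outside $S$ has an available heavy variable but no pinned one, pin a heavy variable there. If a vertex has a pinned heavy variable, then all of its $m$ stars in an $m$-bundle have $\ell(s)\ge1$. By Lemma~\ref{lem:balance} there are at most $\ell(\tau)$ such vertices. When the process ends, call them \emph{special}. At any other vertex outside $S$ no heavy variable is available. By Lemmas~\ref{lem:heavy} and~\ref{lem:farkas}, the stars at such a vertex have effects in $\cL$, in every bundle for $P$ or for a later value of $P$.

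\textbf{Step 2.} Let $J$ be the set of edge colors used by repeatable periods. Decomposing the behavior $(\pi,\rho,h)$ of a proper star $s$ into generators gives
\begin{equation}\label{eq:outsideJ}
 \sum_{t\notin J}h(t)\ \le\ C\,(1+\ell(s)),
\end{equation}
because only the minimal behavior and the non-repeatable periods contribute to the left side.

For each special $v$, pin a vertex variable at $v$ and an edge variable for $(v,c)$ for each $c\in S$, each time taking the variable from a bundle for the current $P$. Then consider the edge variables for pairs $(v,u)$ with $u\notin S$ whose joint color is in $T^+\setminus J$. Pin available ones until none is left unpinned. If $p$ of them are pinned, then summing \eqref{eq:outsideJ} over the stars at $v$ in an $m$-bundle gives $mp\le C(m+m\,\ell(\tau))$. So the number of pins is bounded.

\textbf{Step 3.} Take an $m$-bundle and an $(m+1)$-bundle for the final $P$. We claim that any two stars $s,s'$ from these bundles at the same vertex $v\notin S$ satisfy $\eff(s)-\eff(s')\in\cL$. If $v$ is not special, this follows from Step~1.

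If $v$ is special, then by Step~2 the two behaviors have the form $(\pi,\rho,h)$ and $(\pi,\rho,h')$, where $h$ and $h'$ agree outside $J$. Let $(\pi,q)$ be the sum of all repeatable periods with vertex color $\pi$. The vector $q$ is positive wherever $h$ and $h'$ differ. So for a large integer $a$, both $(\pi,aq+h-h')$ and $(\pi,aq+h'-h)$ are periods. Their effects lie in $\cM$ and add up to $2a\,\eff(\pi,q)$, on which $\ell$ vanishes. By Lemma~\ref{lem:farkas} both effects lie in $\cL$. Hence
\[
 \eff(s)-\eff(s')=\eff(\pi,aq+h-h')-a\,\eff(\pi,q)\ \in\ \cL ,
\]
which proves the claim.

Choose one star $s_v$ from the bundles at each $v\notin S$, and put $z:=\sum_{v\notin S}\eff(s_v)\in\cM$. By the claim and Lemma~\ref{lem:balance}, we have $m\tau\equiv mz$ and $(m+1)\tau\equiv(m+1)z$ modulo the group $\cL$. Subtracting gives $\tau\in z+\cL\subseteq\cM$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
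Start with $P=\emptyset$, $S=\emptyset$ and $D=\Pi\cup T^+$. After at most $|\Pi|+|T^+|$ applications of Lemma~\ref{lem:shrink}, the set $P$ fits a stable frame. By Lemma~\ref{lem:target} its target lies in $\cM$. Composing the bounds of these lemmas gives the computable bound $K$ on the number of pins. If $S=\emptyset$, then there is a proper star, since $V\ne\emptyset$, and so $D$ contains a vertex color. Lemma~\ref{lem:realize} now gives a $\Theta$-coloring.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi_1,\Phi_2,\dots$ and $\Psi_1,\Psi_2,\dots$ be the schemes given by Lemma~\ref{lem:nf} for $\varphi$ and $\psi$. The two projections are disjoint, so no product $\Phi_i\times\Psi_j$ has a coloring. Choose $k$ at least as large as the number $k_0$ of Proposition~\ref{prop:key} for each pair $(\Phi_i,\Psi_j)$, and let $\cK:=\bigcup_i\Rel_k(\Phi_i)$. By Lemma~\ref{lem:ptime}, $\cK$ is closed under isomorphism, lies in $\PT$, and contains $\Proj_\sigma(\varphi)$. By Proposition~\ref{prop:key} it contains no $\Psi_j$-colorable structure.
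\end{proof}

\section{Consequences for definability}\label{sec:def}

In the two corollaries, $\mathsf{L}$ is either $\Cg$ or $\GPg$. The first says that the analogue of $\NP\cap\mathsf{coNP}$ for $\mathsf{L}$ contains only tractable problems.

\begin{corollary}
If a class of finite $\sigma$-structures and its complement are both projections of $\mathsf{L}$-sentences, then the class is in $\PT$.
\end{corollary}

\begin{proof}
Rename the predicates outside $\sigma$ so that the two sentences share none of them. The class is then the only interpolant of a $\sigma$-exclusive pair.
\end{proof}

\myparagraph{Implicit definitions}
A sentence $\chi$ \emph{implicitly defines} a predicate $R\notin\sigma$ from $\sigma$ over finite structures if any two finite models of $\chi$ with the same $\sigma$-reduct agree on $R$. The sentence may contain further predicates, which need not be determined.

\begin{corollary}\label{cor:beth}
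If an $\mathsf{L}$-sentence $\chi$ implicitly defines $R$ from $\sigma$ over finite structures, then one can construct a polynomial-time algorithm that computes $R$ from the $\sigma$-reduct of any finite model of $\chi$.
\end{corollary}

\begin{proof}
We treat binary $R$; the unary case is similar. Let $U_1,U_2$ be fresh unary predicates, and let $\theta:=\exists x\,(U_1(x)\land\exists y\,(R(x,y)\land U_2(y)))$. Put $\sigma':=\sigma\cup\{U_1,U_2\}$, and let $\chi',\theta'$ be copies of $\chi,\theta$ in which the predicates outside $\sigma'$ are renamed. The pair $(\chi\land\theta,\ \chi'\land\neg\theta')$ is $\sigma'$-exclusive. To decide $R(a,b)$, run its interpolant on the reduct expanded by $U_1=\{a\}$ and $U_2=\{b\}$.
\end{proof}

In database terms, suppose that integrity constraints, view definitions and a query are all axiomatized in $\mathsf{L}$. If the views determine the query on finite databases, then the query can be answered from the views in polynomial time.

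\myparagraph{Uniform interpolants}
For $\Cg$ and $\GPg$, a polynomial-time interpolant must in general depend on $\psi$, unless $\PT=\NP$. Indeed, by naming its elements with fresh unary predicates, either logic describes any single finite structure up to isomorphism. An interpolant that works for every $\psi$ must therefore equal $\Proj_\sigma(\varphi)$, which can be $\NP$-complete. For $\GP$ this obstacle is absent.

\begin{theorem}\label{thm:uniform}
For every $\GP$ sentence $\varphi$ and every $\sigma$, there is a class in $\PT$ that is an interpolant for all $\sigma$-exclusive pairs $(\varphi,\psi)$ with $\psi$ in $\GP$.
\end{theorem}

\begin{proof}
For $\GP$ the normal form can be given without a global equation (see the appendix). Instead, each guarded scheme comes with a list of \emph{required} sets of vertex colors, and a coloring must use a color from each of them. Let $\cK$ consist of the structures for which, for some scheme $\Phi$ of $\varphi$, equations (E1)--(E4) have a non-negative rational solution whose support contains a vertex variable with color in each required set. This class contains $\Proj_\sigma(\varphi)$. It is in $\PT$, since we can compute a solution of maximal support as in Lemma~\ref{lem:ptime}.

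Suppose that $\cA\in\cK$ lies in $\Proj_\sigma(\psi)$, as witnessed by a scheme $\Psi$ and a coloring $\beta$. By Lemma~\ref{lem:konig}, an integral multiple of the solution decomposes into a bundle. With joint colors, its stars define behaviors for the frame of $\Phi\times\Psi$ with $S=\emptyset$ and $D=\Pi\cup T^+$. Their total effect is $0$ by \eqref{eq:sym}. Apply Lemma~\ref{lem:lift}, and give silent colors to all non-adjacent pairs. The result is a $(\Phi\times\Psi)$-coloring in which every joint vertex color of the bundle appears. It meets the required sets of both schemes, so $\varphi\land\psi$ has a finite model. This is a contradiction.
\end{proof}

\section{Negative results about interpolants}\label{sec:neg}

\myparagraph{Interpolants need not be definable with counting}
Let $\mathsf{C}^\omega_{\infty\omega}$ be infinitary logic with counting and finitely many variables. Over finite structures it contains first-order logic, $\Ptwo$, and fixpoint logic with counting.

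\begin{proposition}
The pair in Example~\ref{ex:parity} has no interpolant definable in $\mathsf{C}^\omega_{\infty\omega}$.
\end{proposition}

\begin{proof}
Encode a non-empty system of linear equations over $\Z_2$ as follows. There is one element for each occurrence of a variable, and one element, placed in $U$, for each equation with right side $1$. The relation $E$ joins elements from the same equation. The relation $F$ joins occurrences of the same variable, and also joins any two elements of $U$.

If the system has a solution, let $X$ consist of $U$ and the occurrences of the variables with value $1$. Each equation has an even number of elements in $X$, so the structure expands to a model of $\varphi$. Otherwise some set of equations adds up to $0=1$. Let $Y$ consist of their elements. It contains an even number of occurrences of each variable and an odd number of elements of $U$, so the structure expands to a model of $\psi$.

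The encoding is a first-order interpretation. A definable interpolant would therefore make solvability over $\Z_2$ definable in $\mathsf{C}^\omega_{\infty\omega}$, which Atserias, Bulatov and Dawar proved impossible~\cite{abd}.
\end{proof}

\myparagraph{Mixing the two logics}
The decision version of LWE~\cite{regev} asks us to distinguish a uniformly random pair $(A,b)\in\Z_q^{m\times n}\times\Z_q^m$ from a pair $(A,As+\varepsilon)$ in which $A$ and $s$ are uniformly random and $\varepsilon$ is a random vector with small entries.

\begin{theorem}\label{thm:lwe}
There is a $\sigma$-exclusive pair $(\varphi,\psi)$, with $\varphi$ in $\Ctwo$ and $\psi$ in $\GP$, with the following property. If it has an interpolant in $\PT$, then there is a randomized algorithm, running in time polynomial in $n$, $m$ and $q$, that for all positive integers $n,m,q,B$ with
\[
 q>4Bm+1\qquad\text{and}\qquad m\ge(n+1)\log_2q+2n
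\]
always accepts $(A,As+\varepsilon)$ when $\|\varepsilon\|_\infty\le B$, and accepts a uniformly random $(A,b)$ with probability at most $\frac12+2^{-n}$.
\end{theorem}

For large $n$ the conditions hold for a prime $q$ between $n^3$ and $2n^3$, with $B=\lceil n^{3/2}\rceil$ and a suitable $m=O(n\log n)$. Gaussian errors of width $n$ are then bounded by $B$ with overwhelming probability. These parameters are covered by Regev's reduction~\cite{regev}. So a polynomial-time interpolant would also give a polynomial-time quantum algorithm for approximating the length of the shortest vector of a lattice within a polynomial factor.

\begin{proof}
\textbf{The sentences.} The vocabulary $\sigma$ has unary predicates $\Mat$, $\Err$, $\Off$, $\Car_1$, $\Car_2$, $\Grp_1$, $\Grp_2$, $Q$, and binary predicates $E,F,G,H$. The sentence $\varphi$ says that:
\begin{itemize}
\item the unary predicates of $\sigma$ partition the universe, and $|\Err|<|\Off|<|Q|$;
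\item $G$ is a function with domain $\Car_1\cup\Car_2$ that maps $\Car_i$ into $\Grp_i$;
\item $H=(\Grp_1\cup\Grp_2)\times Q$;
\item $X\supseteq\Off$ is constant along $F$ and $G$, and $R\subseteq E$ is a bijection from $X\cap(\Mat\cup\Err)$ onto $X\cap\Car_1$.
\end{itemize}
The two inequalities are expressed by fresh predicates for injections that are not surjective, so $\varphi$ is in $\Ctwo$. The $\GP$ sentence $\psi$ says that:
\begin{itemize}
\item each element of $\Grp_1\cup\Grp_2$ has as many $G$-predecessors as $H$-successors;
\item $Y\supseteq\Off$ is constant along $E$ and $G$, and $R'\subseteq F$ is a bijection from $Y\cap(\Mat\cup\Off)$ onto $Y\cap\Car_2$.
\end{itemize}
Suppose that they have a common finite model. Put $q:=|Q|$ and $Z:=X\cap Y$. As $Y$ is constant along $E$ and $X$ is constant along $F$, both bijections restrict to $Z$. Thus
\[
 |Z\cap\Mat|+|Z\cap\Err|=|Z\cap\Car_1|,\qquad |Z\cap\Mat|+|\Off|=|Z\cap\Car_2| .
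\]
Each $Z\cap\Car_i$ is a union of fibers of $G$, and each fiber has $q$ elements. So $q$ divides $|\Off|-|Z\cap\Err|$. This number lies strictly between $0$ and $q$, a contradiction. Hence the pair is $\sigma$-exclusive.

\textbf{Encoding a matrix.} Let $M$ be a matrix with entries in $\{0,\dots,q-1\}$ and columns $0,\dots,n$. Let each row $i$ have a bound $B_i\in\N$, and suppose that $o:=1+\sum_iB_i<q$. Replace each column other than column $0$ by $q-1$ copies, and build the following structure.

For each entry of the enlarged matrix, create as many $\Mat$ elements as its value, and place them in its row and its column. Place $B_i$ elements of $\Err$ in row $i$, and $o$ elements of $\Off$ in column $0$. If a row now has $p$ elements, add to it $p$ groups of $q$ elements of $\Car_1$. Do the same for each column, using $\Car_2$. Elements of $\Err\cup\Car_1$ are in no column, and elements of $\Off\cup\Car_2$ are in no row. The function $G$ maps each group to its own element of $\Grp_1$ or $\Grp_2$. The relation $E$ joins elements of the same row, and $F$ joins elements of the same column. Finally, add $q$ elements for $Q$, and define $H$ as $\varphi$ requires.

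Let $u_0$ be the unit row vector for column $0$. The structure has two properties, in which congruences are modulo $q$.
\begin{itemize}
\item[(a)] If $M\binom{1}{s}+\eta\equiv0$ for some $s\in\{0,\dots,q-1\}^n$ and some integer vector $\eta$ with $0\le\eta_i\le B_i$, then the structure is in $\Proj_\sigma(\varphi)$.
\item[(b)] If $r^\top M+o\,u_0\equiv0$ for some $0/1$ vector $r$, then the structure is in $\Proj_\sigma(\psi)$.
\end{itemize}
For (a), put into $X$ all of column $0$, all of $s_j$ copies of column $j$, and $\eta_i$ elements of $\Err$ from row $i$. The number of elements chosen in each row is a multiple of $q$, so we can match them with whole $\Car_1$ groups from that row. Add these groups to $X$, along with the $G$-images of all chosen groups. For (b), put into $Y$ all of $\Off$ and all of the rows with $r_i=1$, and proceed in the same way in each column.

\textbf{The algorithm.} This step follows Regev's encryption scheme~\cite{regev}. Given $(A,b)$, let $M_0$ be the matrix over $\Z_q$ whose column $0$ is $-b-B\cdot\mathbf 1$ and whose other columns are those of $A$. Put $B_i:=2B$ for $i\le m$, and $B_{m+1}:=2Bm$. Then $o=4Bm+1<q$. Choose $r\in\{0,1\}^m$ and a bit $z$ uniformly at random. Obtain $M$ from $M_0$ by appending the row
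\[
 -r^\top M_0-2Bm\,u_0\quad\text{if }z=0,\qquad\qquad -r^\top M_0-o\,u_0\quad\text{if }z=1 .
\]
Build the structure for $M$. Accept if either $z=0$ and the structure is in the interpolant, or $z=1$ and it is not.

Suppose that $b=As+\varepsilon$ with $\|\varepsilon\|_\infty\le B$. If $z=1$, then (b) holds for the vector $(r,1)$. If $z=0$, then (a) holds with $\eta_i:=\varepsilon_i+B$ for $i\le m$ and $\eta_{m+1}:=2Bm-\sum_{i\le m}r_i\eta_i$. In both cases the algorithm accepts.

Suppose instead that $(A,b)$ is uniformly random. Then so is $M_0$. The maps $r\mapsto r^\top M_0$ form a universal hash family on $\{0,1\}^m$, because the difference of two distinct $0/1$ vectors has an entry $\pm1$. By the leftover hash lemma~\cite{hill}, the pair $(M_0,r^\top M_0)$ is within statistical distance $\frac12\sqrt{q^{n+1}/2^m}\le2^{-n}$ of uniform. So for either value of $z$ the matrix $M$ is within distance $2^{-n}$ of uniform, and the algorithm accepts with probability at most $\frac12+2^{-n}$.
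\end{proof}

The two logics interact in this proof only through $H$, which makes the size of each fiber of $G$ equal to $|Q|$. Thus the same conclusion holds for either of $\Cg$ and $\GPg$ once it is allowed the single mixed comparison $\#_y[G(y,x)]=\#_y[Q(y)]$.

\section{Related work}\label{sec:related}

The closest earlier results concern satisfiability and spectra. Semilinearity of $\Ctwo$ spectra~\cite{kt,bkt,blt} gives the case of Theorem~\ref{thm:main} in which the sentences are in $\Cg$ and $\sigma$ is unary. Our model construction draws on this line of work. The counting argument for (S2) is the argument about noisy pairs of 1-types from Pratt-Hartmann~\cite{ph05}. Cores, extended behaviors, and the removal of parallel edges by copying and swapping appear in~\cite{blt}. The use of periods to make room for swaps in the presence of global constraints appears in~\cite{blpt}. Those papers analyze the models of a single sentence. The new steps here are Lemmas~\ref{lem:shrink}--\ref{lem:target}, which extract a core and an exact solution from a relaxation of one sentence and a model of the other.

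Interpolation for two-variable logics has mostly been studied over arbitrary structures, with the aim of finding an interpolant inside a given fragment~\cite{jw,tcc,ktwz}. Beth definability for description logics, including the finite case, is studied in~\cite{tcfs}, and~\cite{benedikt} surveys the connection with query rewriting. For first-order logic on ordered finite structures, Kolaitis~\cite{kolaitis} showed that implicit definability corresponds to $\mathsf{UP}\cap\mathsf{coUP}$. We know of no earlier polynomial-time bound for finite interpolants or implicit definitions in $\Ctwo$ with shared binary predicates.

The algorithm is assembled from ideas in constraint satisfaction. The combination of a linear program with integer equations on its support is due to Brakensiek, Guruswami, Wrochna and \v{Z}ivn\'y~\cite{bgwz}. Related algorithms combine such relaxations with fixing values or with local consistency~\cite{clap,oconghaile,do}. The correspondence between fractional solutions and finite covers, which underlies Theorem~\ref{thm:uniform}, is familiar from coding theory~\cite{vk}.

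Measuring an interpolant by its computational cost is the viewpoint of feasible interpolation in proof complexity~\cite{krajicek,pudlak}. The use of a cryptosystem to rule out efficient interpolants also comes from that area~\cite{kp,bpr}, and LWE was used for this purpose by Arteche, Carenini and Gray~\cite{acg}. Theorem~\ref{thm:lwe} needs, in addition, a single pair of two-variable sentences that is exclusive on all finite structures, including those that encode no matrix.

\section{Conclusion}\label{sec:conc}

We have shown that over finite structures every valid implication within $\Cg$, or within $\GPg$, has a polynomial-time interpolant, although projections of single sentences can be $\NP$-complete. If LWE is hard for polynomial moduli, the property is lost when the two logics are mixed.

Our bound on $k$ is computable, but it comes from iterating a fast-growing function, and we have not tried to optimize it. We do not know whether the degree of the running time can be made independent of the sentences. It would also be useful to have a natural query language, with polynomial-time evaluation, in which all of these interpolants can be written.

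\appendix

\section{Proof of Lemma~\ref{lem:nf}: from sentences to schemes}

\myparagraph{Renaming}
A quantified subformula of $\varphi$ has at most one free variable. Introduce a fresh unary predicate $U_\theta$ for each quantified subformula $\theta$ that has one. Guess a truth value for each quantified subsentence, in such a way that $\varphi$ evaluates to true. There are finitely many guesses, and we treat each separately. Types are now taken over $\sigma$, the predicates of $\varphi$, and the predicates $U_\theta$.

Inside each quantified subformula, replace the maximal proper quantified subformulas by their predicates or guessed truth values. By induction on depth, the predicates $U_\theta$ and the guesses are all correct exactly when the following conditions hold.
\begin{itemize}
\item[(i)] For each $U_\theta$, every element $v$ satisfies an inequality $\sum_{u\ne v}a(v,u)\ge\delta(v)$. Here $a(v,u)$ depends only on the 1-types of $v$ and $u$ and on their 2-type, and $\delta(v)$ depends only on the 1-type of $v$.
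\item[(ii)] For each quantified subsentence, an inequality $\sum_va(v)\ge\delta$ holds, where $a(v)$ depends only on the 1-type of $v$.
\end{itemize}
In (i) the term for $u=v$ has been moved to the right side. Where a quantified formula is required to be false, we have replaced $\sum a<\delta$ by $\sum(-a)\ge1-\delta$. If $\theta$ is local, then $a(v,u)=0$ whenever the 2-type is null. If $\theta$ is a counting quantifier, then for a given 1-type of $v$ the values $a(v,u)$ are either all non-negative or all non-positive.

\myparagraph{From inequalities to equations}
For integers $a_i$ and $\delta$, we have $\sum_ia_i\ge\delta$ if and only if there are integers $a_i'$ and $\delta'$ with
\[
 \min(a_i,0)\le a_i'\le a_i,\qquad \delta\le\delta'\le\max(\delta,0),\qquad \sum_ia_i'=\delta' .
\]
One direction is clear. For the other, $\sum_ia_i'$ can take every integer value between $\sum_i\min(a_i,0)$ and $\sum_ia_i$, so we may use $\delta':=\max(\delta,\sum_i\min(a_i,0))$.

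\myparagraph{The schemes}
We form one scheme for each guess and each choice of the numbers $\delta'$ for (ii). These numbers make up the vector $e$. A vertex color $\pi$ consists of a 1-type, a choice of $\delta'$ for each inequality in (i), and a choice of $a'$ for each inequality in (ii). These choices make up $d(\pi)$ and $g(\pi)$. An edge color $t$ consists of a source color, a target color, a 2-type, choices of $a'$ for each inequality in (i) in both directions, and one extra bit. The choices in the forward direction make up $w(t)$. The involution reverses the direction and flips the bit, so it has no fixed points. The map $\tp$ restricts types to $\sigma$. By construction, the structures colorable by these schemes are exactly those in $\Proj_\sigma(\varphi)$.

If $\varphi$ is in $\GPg$, then an edge color with the null 2-type has weight $0$ in both directions, so the schemes are guarded. Suppose that $\varphi$ is in $\Cg$. For each vertex color $\pi$ and each coordinate, the weights of the edge colors with source $\pi$ are all non-negative or all non-positive. In the second case, negate that coordinate in these weights and in $d(\pi)$. This leaves the colorings unchanged and makes the schemes positive. \qed

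\myparagraph{The variant for $\GP$}
In $\GP$ every quantified subsentence has the form $\exists x\,\phi(x)$, and after renaming $\phi$ is quantifier-free. We can then dispense with (ii) and with the global equation. If the subsentence is guessed to be false, delete the vertex colors that satisfy $\phi$, along with the edge colors incident to them. If it is guessed to be true, record the vertex colors that satisfy $\phi$ as a required set. The schemes remain guarded. This is the form used in Theorem~\ref{thm:uniform}.

\end{document}
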